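# Local Causal Discovery in Sparse Gaussian Networks Takes $\tilde\Theta(N^{3/2})$ Covariance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a covariance matrix must be examined to identify the direct causes and effects of one target variable. We consider faithful, causally sufficient linear Gaussian networks with $N$ variables and Markov blankets of bounded size, and we count exact covariance entries. Existing local algorithms read $\Omega(N^2)$ entries in the worst case, as any global algorithm must. We propose a randomized algorithm, Causal Gate Search (CGS), that finds the target's edges and all their identifiable directions from $O(N^{3/2}\log^5N)$ entries. We also prove that $\Omega(N^{3/2}/\log N)$ entries are necessary once blankets of size 31 are allowed. In this model the worst-case saving of local over global discovery is therefore $\sqrt N$, up to logarithmic factors. The results concern access to the population covariance, not running time or sample size.

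## 1 Introduction

Global causal discovery learns a whole network up to Markov equivalence, in the form of a completed partially directed acyclic graph (CPDAG) [11, 13]. Local discovery asks only for the edges at one target. PCD-by-PCD [15], MB-by-MB [14] and the Causal Markov Blanket (CMB) algorithm of Gao and Ji [5] move outward from the target, one neighborhood at a time, until its edges are resolved. Recent work extends this strategy to latent variables and selection bias [8].

Gao and Ji estimate a saving of $N/l$ when $l$ Markov blankets (MBs) are computed, and they note that it can vanish on some structures. For example, a direction may be decided by a V-structure at the far end of a long path. The methods above then compare almost every variable with every other. Is this loss unavoidable, and if not, what saving can be guaranteed?

Cost is usually measured in conditional independence tests [4, 12]. A single Gaussian test with a large conditioning set, however, uses the whole covariance matrix. We therefore adopt the covariance query model of Lugosi, Truszkowski, Velona and Zwiernik [9], which charges for each pair of variables examined. Their work is the closest to ours. They learn connected undirected models of bounded degree and bounded treewidth from nearly linearly many entries, under a rank genericity condition. We treat directed networks of any treewidth under ordinary faithfulness. For linear Gaussian networks with blankets of size at most a fixed $b$, we obtain these worst-case bounds.

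| Task | Entries sufficient | Entries necessary |
|---|---|---|
| One Markov blanket | $O(N\log^2N)$ | $\Omega(N)$ (immediate) |
| Direct causes and effects of one target | $O(N^{3/2}\log^5N)$ | $\Omega(N^{3/2}/\log N)$, for $b\ge31$ |
| The whole CPDAG | $O(N^2)$ (immediate) | $\Omega(N^2)$, even on paths |

CGS jumps along the target's ancestors and computes only $O(\sqrt N\log^3N)$ blankets. The chain it follows is a variant of the single ancestors of [5]. It also borrows iterative reweighting from Clarkson [3], $\varepsilon$-nets from [6], the use of low-rank covariance blocks from [9], and ancestral inference rules from Claassen and Heskes [2]. Hiding one independence among many dependent pairs is a known lower bound device [4, 12]. Our lower bound realizes it on about $\sqrt N$ variables at a time, inside a faithful network with bounded blankets.

## 2 Backgrounds

Let $G$ be a DAG on a set $\mathcal V$ of $N$ observed variables. Each variable is a linear function of its parents plus independent Gaussian noise of positive variance. We assume *faithfulness*: $u\perp\!\!\!\perp v\mid Z$ holds exactly when $Z$ d-separates $u$ and $v$. If $\Sigma$ is the covariance matrix, this independence means that
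$$\operatorname{Cov}(u,v\mid Z)=\Sigma_{uv}-\Sigma_{uZ}\Sigma_{ZZ}^{-1}\Sigma_{Zv}=0.$$

Every node is its own ancestor and descendant. A *V-structure* is $x\to c\leftarrow y$ with $x,y$ nonadjacent. The *moral graph* joins adjacent nodes and nodes with a common child. The blanket $\mathrm{MB}(v)$ consists of the neighbors of $v$ in the moral graph. It equals the off-diagonal support of row $v$ of $\Sigma^{-1}$. An edge is *compelled* if it is directed in the CPDAG. We use three known facts.

**F1** [7]. $Z$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of the ancestors of $Z\cup\{u,v\}$.

**F2** [2]. If $x\perp\!\!\!\perp y\mid Z$ but $x\not\perp\!\!\!\perp y\mid Z\cup\{c\}$, then $c$ is not an ancestor of any node of $Z\cup\{x,y\}$. Every member of an inclusion-minimal separator of $x$ and $y$ is an ancestor of $x$ or $y$.

**F3** [1]. Every compelled edge $d\to c$ occurs in the CPDAG in one of four configurations:

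- (a) $q\to d\to c$, with $q,c$ nonadjacent;
- (b) $d\to c\leftarrow q$, with $d,q$ nonadjacent;
- (c) $d\to q\to c$;
- (d) $d-x\to c$ and $d-y\to c$, with $x,y$ nonadjacent.

Throughout, $|\mathrm{MB}(v)|\le b$ for all $v$, where $b$ is fixed and known. Constants may depend on $b$, $N$ is large, and logarithms have base 2. A *query* returns one exact entry of $\Sigma$, and arithmetic is exact. To *read* a node is to query its whole column. *Local discovery* must output the CPDAG edges at a given target $T$, each with its direction or its undirected status.

## 3 Local Causal Discovery with Few Covariances

CGS has three steps: 1) find the target's neighbors, 2) cut a chain of ancestors into small pieces, and 3) orient edges from the entries inside these pieces. Put $m=\lceil\sqrt N\rceil$ and $\eta=1/(8(b+1)^2)$, and let $e_v$ be the coordinate vector of $v$.

**Step 1: Find blankets.** A sparse linear relation that holds on a small random sample holds almost everywhere.

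**Lemma 1.** *There is $n_0=\Theta(\log N)$ with the following property. Let $S$ consist of $n_0$ independent draws from a distribution $\mu$ on $\mathcal V$. With probability at least $1-N^{-5}$, every vector $\Sigma\kappa-\alpha e_v$ with $|\operatorname{supp}\kappa|\le b+1$ that vanishes on $S$ has support of $\mu$-measure at most $\eta$.*

*Proof.* These vectors lie in at most $N^{b+2}$ linear spaces of dimension at most $b+2$. Fix one, and consider its subspace of vectors that vanish on the draws so far. While this subspace contains a vector whose support has measure above $\eta$, each draw lowers its dimension with probability above $\eta$. The failure probability is thus at most $\Pr[\mathrm{Bin}(n_0,\eta)<b+2]\le N^{-b-7}$ for suitable $n_0$. Take a union bound. □

**Lemma 2.** *With probability at least $1-N^{-4}$, $\mathrm{MB}(v)$ can be found by reading $O(\log^2N)$ nodes.*

*Proof.* We seek $\kappa^*=\Sigma^{-1}e_v$. Give every node weight 1 and repeat the following round.

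1. Draw and read $n_0$ nodes $S$ in proportion to weight.
2. Find $\kappa$ with support $A$ of size at most $b+1$ such that $\Sigma\kappa-e_v$ vanishes on $S$. One exists, namely $\kappa^*$. Read $A$.
3. Stop if some vector supported on $A$ solves $\Sigma\kappa'=e_v$. Otherwise double the weights on the support of $\Sigma\kappa-e_v$.

Let $J$ be the ball of radius 2 about $v$ in the moral graph, so $|J|\le(b+1)^2$. We have $\kappa-\kappa^*=\Sigma^{-1}(\Sigma\kappa-e_v)$. If $\Sigma\kappa-e_v$ vanishes on $J$, then $\kappa$ agrees with $\kappa^*$ on the support of $\kappa^*$, and we stop. So every unsuccessful round doubles a weight in $J$. After $R$ such rounds, Lemma 1 gives $2^{R/|J|}\le N(1+\eta)^R$. Hence $R=O(\log N)$. □

By F1, a node of $\mathrm{MB}(T)$ is adjacent to $T$ exactly when no subset of the rest of $\mathrm{MB}(T)$ separates it from $T$. Reading $T$ and its blanket therefore gives the neighbors of $T$. We run Steps 2 and 3 separately for each *root* $r$, meaning $T$ or a neighbor of $T$. Each run finds the compelled edges into $r$.

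**Step 2: Cut the chain.** Read $r$ and let $D=\{v:\Sigma_{vr}\ne0\}$. This is the set of nodes joined to $r$ by a collider-free path. Let $M$ be the moral graph of the ancestors of $r$.

Call a parent of $v$ *dominant* if every other parent of $v$ is a parent of it. Put $p_0=r$, and let $p_{i+1}$ be the dominant parent of $p_i$ as long as one exists. This defines the *chain* $p_0,\dots,p_\ell$. Write
$$P_i=\mathrm{Pa}(p_i),\qquad \Phi_i=\{p_i\}\cup P_i,\qquad W_i=\{v\in D: v\text{ is not a descendant of }p_i\}.$$
We call the sets $P_i$ *gates*. The sets $W_i$ decrease with $i$, $P_i\subseteq W_i$, and $p_{i+1}\in P_i\subseteq\Phi_{i+1}$ for $i<\ell$.

The algorithm does not know the chain. After reading a set $C\subseteq D\setminus\{r\}$, however, it can compute
$$W(C)=C\cup\{v\in D\setminus(C\cup\{r\}):v\perp\!\!\!\perp r\mid C\}.$$
It maintains a growing set $X\subseteq D$ of read nodes, with $r\in X$. Two nodes of $D\setminus X$ belong to the same *class* if they lie in the same sets $W(C)$, over all $C\subseteq X\setminus\{r\}$ with $|C|\le b$. The classes are refined as $X$ grows.

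**Lemma 3.** *Properties of Gates.*

- *(a) For $h\le i$, every variable of $\Phi_h$ is a linear combination of $P_i$ plus a term uncorrelated with $W_i$. Also $W(P_i)=W_i$, and $\operatorname{Var}(r\mid P_i)$ increases strictly with $i$.*
- *(b) Nodes connected in $M\setminus X$ lie in the same class.*
- *(c) If a set $C$ contains none of $P_i,\dots,P_{j-1}$, then $(\Phi_i\cup\dots\cup\Phi_j)\setminus C$ is connected in $M\setminus C$.*

*Proof.* (a) The parents of $p_0,\dots,p_i$ lie among these nodes or in $P_i$. Substituting their equations proves the first statement and gives $W_i\subseteq W(P_i)$. A descendant of $p_i$ has a collider-free path to $r$ that avoids $P_i$, so equality holds. Finally, $\operatorname{Var}(r\mid P_i)=\operatorname{Var}(r\mid\Phi_{i+1})<\operatorname{Var}(r\mid P_{i+1})$, because $p_{i+1}\not\perp\!\!\!\perp r\mid P_{i+1}$.

(b) For an ancestor $v$ of $r$, F1 decides $v\perp\!\!\!\perp r\mid C$ in the moral graph of the ancestors of $C\cup\{r\}$. That graph contains $M$.

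(c) Each $\Phi_h$ is a clique of $M$, and $\Phi_h\cap\Phi_{h+1}=P_h$. □

---

**Algorithm 1** Causal Gate Search, Step 2 for root $r$

1. Set $X\leftarrow\{r\}\cup(\mathrm{MB}(r)\cap D)$. Nodes are read as they enter $X$.
2. **While** some class $Q$ of non-discarded nodes has $|Q|\ge4m$:
   - run Split$(Q)$;
   - if a class $Q'\subseteq Q$ still has more than $|Q|-m$ nodes, discard its nodes.
3. Query all entries inside each class of non-discarded nodes.
4. Find and read every node within distance 6 of $X$ in the moral graph of $G$.

---

Split first reads $n_0$ independent uniform nodes of $Q$. A set $C\subseteq D\setminus\{r\}$ with $|C|\le b$ is *broad* if $W(C)$ contains at least half of this sample. Deciding this needs only $\Sigma_{CC}$ and columns already read.

Split uses an operation **Advance$(F)$**, which requires $\Sigma_{FF}$. Among the inclusion-minimal broad subsets of $F\cup X$, it returns a set $C$ that maximizes $\operatorname{Var}(r\mid C)$. It adds $C$ to $X$, together with $\mathrm{MB}(x)\cap D$ for each $x\in C$. If there is no broad subset, Split ends.

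---

**Algorithm 2** Split$(Q)$ Subroutine

Set $C\leftarrow$ Advance$(\emptyset)$. Run $\lceil3\log N\rceil$ epochs. Each epoch resets all node weights $\omega$ to 1 and runs $\Theta(\log^2N)$ rounds. One round is:

1. Draw and read $n_0$ nodes $S$ from $W(C)$ in proportion to $\omega$.
2. **While** $S\subseteq W(C)$, for at most $b+1$ passes:
   - Let $F=\{u\in Q:\Sigma_{uS}\text{ lies in the row space of }\Sigma_{CS}\}$.
   - **If** $|F|<4m$: query $\Sigma_{FF}$, run Advance$(F)$, and set $C\leftarrow$ Advance$(\emptyset)$.
   - **Else**: read a uniform $u\in F$ and choose $\alpha$ with $\Sigma_{uS}=\alpha\Sigma_{CS}$. Double $\omega(s)$ for every $s\in W(C)$ with $\Sigma_{us}\neq\alpha\Sigma_{Cs}$. End the round.

---

A small $F$ lets us jump across a whole stretch of the chain. A large $F$ lets us shift weight toward the gate we are looking for.

**Lemma 4.** *With probability $1-O(N^{-3})$, after Split$(Q)$ no class $Q'\subseteq Q$ with $|Q'|>|Q|-m$ contains a chain node.*

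*Proof.* Say that $X$ is *finished* when this conclusion holds. A finished set remains finished as it grows. We may assume that $Q$ contains a chain node $p_e$.

*The gate to be found.* At the start of the call, let $i_0<e$ be the largest index with $P_{i_0}\subseteq X$. It exists because $P_0\subseteq X$. Let $i_1\ge e$ be the least index with $P_{i_1}\subseteq X$, or $\ell$ if there is none. Since $Q$ is a class, $Q\subseteq W_{i_0}$, and $Q\cap W_{i_1}=\emptyset$ if $i_1<\ell$. Let $z\le\ell-1$ be the largest index with $|Q\setminus W_z|<m$. Then $i_0\le z<i_1$. Applying Lemma 3(b,c) to $\Phi_{i_0+1},\dots,\Phi_{i_1}$ gives
$$P_h\subseteq Q\cup X\qquad(i_0\le h\le z).\tag{1}$$

If $\Phi_{z+1}\subseteq X$, then $X$ is finished. Indeed, every class inside $Q$ then lies in $Q\setminus W_z$, in $W_z\setminus W_{z+1}$, or in $W_{z+1}$. The first set has fewer than $m$ nodes. The only chain node in the second is $p_{z+1}\in X$. The third has at most $|Q|-m$ nodes of $Q$ if $z+1<\ell$, and has no chain node if $z+1=\ell$.

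*Advance returns true gates.* By Hoeffding's inequality and a union bound, for $n_0$ large enough the following holds except with probability $N^{-5}$. Every set $C$ of size at most $b$ with $|W(C)\cap Q|\ge3|Q|/4$ is broad, and every broad set has $|W(C)\cap Q|>|Q|/4$. In particular, $P_h$ is broad for $h\le z$.

Suppose Advance$(F)$ returns $C$ and leaves $X$ unfinished. Take a class $Q'\subseteq Q$ of size above $|Q|-m\ge3|Q|/4$ that contains a chain node $p_j$. The set $W(C)$ meets $Q'$, so it contains $Q'$. Thus $C$ separates $p_j$ from $r$. By F1 and Lemma 3(c), $C\supseteq P_g$ for some $g<j$. Since $p_j\in W(P_g)$, we have $Q'\subseteq W_g$. Hence $g\le z$, $P_g$ is broad, and $C=P_g$ by minimality. Advance has added $p_{g+1}\in C$ and its parents to $X$, so $g<z$.

Moreover, suppose $P_h\subseteq F\cup X$ before the operation, with $h\le z$. Then $P_h$ contains a minimal broad set, so $\operatorname{Var}(r\mid C)\ge\operatorname{Var}(r\mid P_h)$. By Lemma 3(a), unless $X$ is finished,
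$$C=P_g,\qquad h\le g<z,\qquad P_{g+1}\subseteq X.\tag{2}$$
In particular $g\ge i_0$ from the first Advance onward, and each later Advance increases $g$.

*How a round ends.* While $S\subseteq W_g$, the row space of $\Sigma_{P_gS}$ grows with $g$, by Lemma 3(a). Consider a pass with $C=P_g$ and $|F|<4m$. Let $h\in[g,z]$ be the last index at which $S\subseteq W_h$ and this row space is unchanged. By (1), $P_h\subseteq F\cup X$. By (2), the two Advance operations finish $X$ or move beyond $h$. In the latter case, either $S\not\subseteq W(C)$ or the dimension increases. The dimension is at most $b$. So every round finishes $X$, ends with a doubling, or ends with $S\not\subseteq W(C)$.

*Doubling favors a fixed small set.* Let $J$ consist of $P_z$ and its neighbors in $G$ that lie in $W_z$. Then $1\le|J|\le(b+1)^2$ and $J\subseteq W(C)$. The node $u$ of a doubling lies in $W_z\setminus P_z$ with probability at least $1-(m+b)/(4m)\ge1/2$. We show that in this case $f(s)=\Sigma_{us}-\alpha\Sigma_{Cs}$ is nonzero somewhere on $J$.

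By Lemma 3(a), $f(s)=\Sigma_{us}-\beta\Sigma_{P_zs}$ on $W_z$, for some $\beta$. If $f$ vanishes on $P_z$, it follows that $f(s)=\operatorname{Cov}(u,s\mid P_z)$ on $W_z$. Follow a collider-free path from $u$ to $r$. It must meet $P_z$. Let $s$ be the node just before it first does. This node is an ancestor of $u$ or of a member of $P_z$, so $s\in W_z$ and hence $s\in J$. Either $s=u$, or $s$ and $u$ are d-connected given $P_z$. In both cases $f(s)\ne0$.

*Counting rounds.* While $X$ is unfinished, define
$$\Psi=\log\omega(W(C))-\frac1{|J|}\sum_{s\in J}\log\omega(s).$$
Then $\Psi\ge0$, and $\Psi\le\log N$ at the start of an epoch. Put $\theta=1/(2n_0)\le2\eta$. Stop the analysis when $X$ becomes finished or the event of Lemma 1 fails, and count stopping as a decrease of $\Psi$ by $\theta$.

Condition on $S$. In a doubling round, $f$ vanishes on $S$. By Lemma 1, the total weight of $W(C)$ grows over the round by a factor of at most $1+\eta$. The expected decrease of $\Psi$ is therefore at least $1/(2|J|)-\log(1+\eta)\ge2\eta$.

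In any other round $\Psi$ does not increase. Suppose the round starts at $P_g$, and let $g^*$ be the last index with $\omega(W_{g^*})\ge(1-\theta)\omega(W_g)$. The event $S\subseteq W_{g^*}$ has probability at least $1-n_0\theta=1/2$. On this event, a round ending with $S\not\subseteq W(C)$ has passed $g^*$, and $\Psi$ has decreased by at least $\theta$.

Every round thus decreases $\Psi$ by at least $\theta/2$ in expectation. The expected stopping time is $O(\log^2N)$. By Markov's inequality, a long enough epoch stops with probability at least $1/2$, whatever happened earlier. All epochs fail to stop with probability at most $N^{-3}$. A union bound covers the failures of Lemmas 1 and 2. □

**Step 3: Orient.** Write $c\not\preceq a$ for the statement that $c$ is not an ancestor of $a$ in any DAG equivalent to $G$. We apply two rules exhaustively, to all tests with at most $2b+2$ conditioning variables whose entries have been queried.

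- **Rule 1.** If $x\perp\!\!\!\perp y\mid Z$ and $x\not\perp\!\!\!\perp y\mid Z\cup\{c\}$, infer $c\not\preceq a$ for all $a\in Z\cup\{x,y\}$.
- **Rule 2.** If $d$ lies in a minimal separator of $q$ and $c$, and $d\not\preceq q$, infer $c\not\preceq d$. Also infer $c\not\preceq a$ whenever $d\not\preceq a$.

Both rules are sound by F2. In Rule 2, $d$ must be an ancestor of $c$. An edge at $T$ is output as $a\to c$ if $c\not\preceq a$ is inferred in some run. The remaining edges are left undirected.

**Lemma 5.** *If no chain node is discarded, the rules infer $c\not\preceq a$ for every compelled edge $a\to c$ into a chain node $c$.*

*Proof.* Consider the ball of radius 3 about a chain node in $M$. If it meets $X$, Line 4 of Algorithm 1 reads all of it. Otherwise it lies in one class by Lemma 3(b), and Line 3 queries all its entries. Every test below lies in the ball about $c$.

Call $a\to c$ *witnessed* if there is a V-structure $x\to c'\leftarrow y$ such that $a$ is an ancestor of $x$ or $y$, and either $c'=c$, or $c'=p_\ell$ and $a\in P_\ell$. Put $Z=(\mathrm{Pa}(x)\cup\mathrm{Pa}(y)\cup\{a\})\setminus\{x,y\}$. The Markov condition at the later of $x,y$ gives $x\perp\!\!\!\perp y\mid Z$. Conditioning also on $c$ opens the collider $c'$. So Rule 1 handles witnessed edges.

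Suppose $a$ is not a chain node. Then $a\in P_\ell$. Let $x$ be a topologically last descendant of $a$ in $P_\ell$. Since $x$ is not dominant, some other $y\in P_\ell$ is not a parent of $x$. By the choice of $x$, it is not a child either. Hence $a\to c$ is witnessed.

Now suppose $a$ is a chain node, and use induction on $c$ in topological order. Choose a topologically last $d$ such that $d\to c$ is compelled and either $d=a$ or $a\to d$ is compelled. Then $d$ is a chain node. Apply F3 to $d\to c$.

- In case (a), induction gives $d\not\preceq q$, and gives $d\not\preceq a$ if $d\ne a$. The set $\mathrm{Pa}(c)$ contains a minimal separator of $q$ and $c$, which must include $d$. Rule 2 applies.
- In case (b), $a\to c$ is witnessed.
- In case (c), if $a$ and $q$ were adjacent, acyclicity would compel $a\to q$, contradicting the choice of $d$. So $a\to c\leftarrow q$ is a V-structure, and the edge is witnessed.
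- In case (d), $d$ is not a common child of $x$ and $y$, so it is a parent of one of them. The edge is witnessed. □

**Theorem 1.** *The Soundness and Completeness of CGS. Fix $b$. For every faithful, causally sufficient linear Gaussian network with blankets of size at most $b$, and every target, CGS solves local discovery with probability at least $1-1/N$. It uses $O(N^{3/2}\log^5N)$ exact covariance queries.*

*Proof.* Step 1 finds the edges at $T$. By Lemma 4 no chain node is discarded. The head of every edge at $T$ is a root, so Lemma 5 orients every compelled edge there. Soundness leaves all other edges undirected. Section 3.1 shows that there are $O(\sqrt N)$ calls of Split and counts the queries. A union bound gives the success probability. □

### 3.1 Complexity

Consider the sum of $\max(|Q|-m,0)$ over the classes of non-discarded nodes. It starts below $N$ and never increases under refinement. Each iteration of Algorithm 1 either discards almost all of $Q$ or breaks $Q$ into parts of size at most $|Q|-m$. Either way the sum falls by at least $m$. Hence Split is called at most $N/m$ times per root.

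A call has $O(\log^3N)$ rounds. Each round reads $O(\log N)$ nodes, queries $O(m^2)$ further entries, computes $O(1)$ blankets, and adds $O(1)$ nodes to $X$. Including Line 4, CGS computes $O(\sqrt N\log^3N)$ blankets, at $O(N\log^2N)$ queries each. Line 3 needs at most $4mN$ queries. The total is $O(N^{3/2}\log^5N)$. The searches over small sets take $N^{O(b)}$ arithmetic operations.

## 4 Lower Bounds

**Theorem 2.** *Optimality of the Exponent. Fix $b\ge31$. An algorithm that solves local discovery with probability at least $2/3$ on every network of Theorem 1 needs $\Omega(N^{3/2}/\log N)$ covariance queries in the worst case.*

**Construction.** Let $n=2^d-1$ be the largest number of this form with $n\le\sqrt N$. Let $k=\lfloor\sqrt N/32\rfloor$, and let $\lambda>0$ be sufficiently small in terms of $n$. The *backbone* is the tree with edges $T-s_1-\dots-s_k$ and $s_i-c_i$. It has unit variances and correlation $1/2$ along each edge.

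At each $c=c_i$ we attach a *piece*. Its *head* $(c,y,y')$ has a covariance matrix $A$ with unit diagonal.

- A *plain* head has edges $c\to y\to y'$ and $c\to y'$. All off-diagonal entries of $A$ equal $\lambda$.
- A *marked* head has edges $y\to c\leftarrow y'$. Its matrix is the same, except that $A_{yy'}=0$.

Let $t$ be the combination of head variables with coefficients $\lambda A^{-1}\mathbf 1$, and put $\tau=\lambda-\operatorname{Var}(t)>0$.

The *body* of the piece has a variable $w_j$ for each node $j$ of a complete binary tree with $n$ nodes. Write $\pi(j)$ for the parent of $j$, and put $w_{\pi(\mathrm{root})}=t$. Let $B_j$ consist of $j$ and its children. Node $j$ owns seven independent standard Gaussian *sources* $h$, which are also observed variables. They have loadings $a_h\in\mathbb R^{B_j}$. Set
$$w_j=w_{\pi(j)}+\sum_h a_h(j)\,h+(\text{noise of variance }\varepsilon_j>0).$$
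Put $v_j=e_j-\sum_{j'}e_{j'}$, where $j'$ ranges over the children of $j$. For real numbers $\gamma_j$ with $\gamma_{\rm root}=-\tau$, we require
$$\sum_{h\text{ owned by }j}a_ha_h^\top=(1-\lambda)v_jv_j^\top-(\varepsilon_j+\gamma_j)e_je_j^\top+\sum_{j'}\gamma_{j'}e_{j'}e_{j'}^\top.\tag{3}$$

Such parameters exist. Take $\varepsilon_j=5^{\mathrm{depth}(j)}\delta$, and $\gamma_j=\varepsilon_j$ away from the root. The last two terms of (3) together are then positive definite on $v_j^\perp$. For small $\delta$ the whole right side is positive definite. So the loadings can be chosen with any three of those at $j$ spanning $\mathbb R^{B_j}$.

Summing (3) shows that the increments $w_j-w_{\pi(j)}$ have covariance $(1-\lambda)\sum_jv_jv_j^\top+\tau e_{\rm root}e_{\rm root}^\top$. The body therefore has the distribution of $w_j=t+\zeta+\xi_j$, with independent terms of variances $\operatorname{Var}\zeta=\tau$ and $\operatorname{Var}\xi_j=1-\lambda$. Consequently, **all head and body variables of a piece have variance 1 and pairwise covariance $\lambda$, except for the pair $y,y'$ in a marked piece.**

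In the network $G_0$, all pieces are plain and the backbone points away from $T$. The edge $T\to s_1$ is then reversible. In $G_i$, only piece $i$ is marked and the backbone points away from $c_i$. The V-structure at $c_i$ then compels $s_1\to T$ by Meek's first rule [11].

We pad to $N$ variables with at least $N/2$ isolated standard Gaussians. A body node's blanket has at most 28 sources and 3 body nodes. A source's blanket has at most 27 sources and 4 body nodes. Blankets that involve the head or backbone are smaller. So all blankets have size at most 31.

**Lemma 6.** *The parameters can be chosen so that all of $G_0,\dots,G_k$ are faithful, with each plain piece having the same parameters wherever it occurs.*

*Proof.* Let $\Theta$ be the set of parameter choices, for all plain and marked pieces, that satisfy (3) and the spanning condition. Fix one network and a pair $x,x'$ that is d-connected given $Z$. There are finitely many such choices. It thus suffices to show that $\operatorname{Cov}(x,x'\mid Z)$ vanishes only on a nowhere dense subset of $\Theta$.

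*Reduction to a polynomial.* Conditioning on a source deletes it. A tree node has *type I* if at least three of its sources are in $Z$. Otherwise it has *type II*, and at least three of its sources are outside $Z\cup\{x,x'\}$. In either case call three such sources *slack*.

The covariance contributed by the surviving sources is a polynomial in $\varepsilon$, $\gamma$ and the non-slack loadings. For type I it is their sum of $a_ha_h^\top$. For type II it is the right side of (3) minus the deleted terms. The minor that decides whether $\operatorname{Cov}(x,x'\mid Z)=0$ is therefore a polynomial in these variables.

Their projection from $\Theta$ is an open map, because the slack loadings have full rank and $L\mapsto LL^\top$ is a submersion at such matrices. So we need only one real point, not necessarily admissible, at which the polynomial is nonzero.

Choose $\varepsilon_j=2$, and $\gamma_j=-1$ away from the root. A non-slack source owned by $j$ gets loading $0$ if it is in $Z$. Otherwise it gets $v_j$ if $w_j\in Z$, and $e_j$ if $w_j\notin Z$. The body then has the covariance of a tree model
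$$z_j=z_{\pi(j)}+(\text{noise of variance }R_j),\qquad w_j=z_j+(\text{noise of variance }\rho_j),$$
with $z_{\pi(\mathrm{root})}=t$. Away from the root, $R_j$ is at least 2 minus the number of type II nodes among $j,\pi(j)$. At the root it is at least 2 for type I, and equals $\tau$ for type II.

Call $j$ *sealed* if $w_j$ and all sources owned by $j$ are in $Z$. For $w_j\in Z$, we have $\rho_j=0$ if $j$ is sealed and $\rho_j\ge1/2$ otherwise. Every tree edge at a sealed node has $R\ge1$.

*Within a body.* Use the electrical description of Gaussian trees [10]. The $R_j$ and $\rho_j$ are resistances. Ground every $w_j\in Z$, and ground $t$ through a resistance equal to its variance given the members of $Z$ outside this body. The conditional covariance of two nodes is the potential at one when unit current enters at the other.

An endpoint that is a source corresponds to the resistor $\rho_j$ or $R_j$, according as its loading is $v_j$ or $e_j$. Its covariance with a body node is 1 if that node lies below the resistor, and 0 otherwise. The Schur complement formula then shows that, up to sign, we measure the current through this resistor in place of a potential. If both endpoints are sources, we drive the network by a unit battery in the other resistor.

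In a tree, such a response is nonzero if two conditions hold. No node between the two places is shorted to ground, and each resistor concerned has a ground beyond it. Both follow from d-connection, by F1.

- Only sealed nodes are shorted. A sealed node and its sources separate the branches at that node in the moral graph.
- Let an endpoint be a source owned by $j$. If $w_j\in Z$, its resistor is grounded. If the other endpoint belongs to the subtree of $j$, the ground at $t$ serves. Unless the other endpoint is a body node in that subtree, the subtree also contains a body node of $Z$, since otherwise the source is isolated in the ancestral graph.

The same argument applies to an endpoint and $t$ when the other endpoint lies outside this body and its sources.

*Within a head.* Conditioning inside the body amounts to observing $t$ with noise of variance at least $1/(2n)$, because every route from $t$ to a grounded body node has a resistor of size at least $1/2$. Since $t$ has coefficients $\lambda\mathbf1+O(\lambda^2)$, this changes head covariances by $O(\lambda^2)$. Conditioning on the backbone side leaves $c$ with variance at least $3/4$.

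So, given $Z$, each unconditioned head variable has nonzero covariance with $t$. Any two of them have covariance at least $\lambda/2$, except for a marked pair $y,y'$. That pair is uncorrelated and has equal covariances with all other variables. Hence $\operatorname{Cov}(y,y'\mid Z)=-\operatorname{Var}(\mathbb E[y\mid Z])$. This is nonzero when $Z$ contains a descendant of $c$, which d-connection requires.

*Joining the parts.* Adjacent unconditioned backbone nodes remain dependent, since all other evidence factors across their edge. The parts of the network meet at single variables $q$, namely backbone nodes and the variables $t$. If $q$ lies between $x$ and $x'$, d-connection gives $\operatorname{Var}(q\mid Z)>0$, and
$$\operatorname{Cov}(x,x'\mid Z)=\frac{\operatorname{Cov}(x,q\mid Z)\operatorname{Cov}(q,x'\mid Z)}{\operatorname{Var}(q\mid Z)}.$$
This identity extends to source endpoints by linearity. Repeating it writes $\operatorname{Cov}(x,x'\mid Z)$ as a product of nonzero factors. □

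*Proof of Theorem 2.* Let $U_i$ be a fixed set of $n+2$ labels for $y$, $y'$ and the body of piece $i$. Assign these labels to their roles uniformly at random. Likewise permute the labels of all sources and isolated nodes together, and call this set of labels the *pool*. Use the same labeling in all networks, and choose $i$ uniformly.

Define a reference matrix from the covariance of $G_0$ by setting all entries between $U_i$ and the pool to zero. It does not depend on the roles inside $U_i$, or on which available pool labels are the sources of piece $i$. The covariances of $G_0$ and $G_i$ differ from it only at *special* entries of piece $i$. These are the pair $y,y'$ and the pairs formed by a body node and one of its at most $7d$ source ancestors.

Run an algorithm that makes at most $q$ queries against the reference matrix. Each query touching $U_i$ is special with probability at most
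$$\max\left\{\binom{n+2}{2}^{-1},\ \frac{14d}N\right\}=O\!\left(\frac{\log N}N\right).$$
Put $L=20q/k$. The first $L$ such queries include a special one with probability $O(L\log N/N)$.

On $G_0$, each query touches at most two sets $U_j$. So with probability at least $9/10$, that run touches $U_i$ at most $L$ times. With the same random coins, the three runs coincide until the first special query. The outputs on $G_0$ and $G_i$ therefore agree with probability at least $9/10-O(q\log N/N^{3/2})$. The correct outputs differ, so this probability is at most $2/3$. □

**Theorem 3.** *The Cost of Global Discovery. Learning the whole CPDAG with probability at least $2/3$ needs $\Omega(N^2)$ covariance queries, even for faithful linear Gaussian networks whose skeleton is a path on an even number $N=2n$ of nodes.*

*Proof.* Take the path $a_1\to b_1\leftarrow a_2\to b_2\leftarrow\dots\leftarrow a_n\to b_n$. All coefficients and noise variances are 1, except that $b_n$ has noise variance 2. The model is faithful, because unique paths admit no cancellation.

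Reveal the pairs $(a_j,b_j)$ but hide their order, and let one query return all covariances between two pairs. The answer is zero unless the pairs are consecutive, and then it takes one of two values. A decision tree of depth $q\ge n$ without repeated queries thus has at most $\sum_{j<n}\binom qj2^j\le(2eq/n)^n$ reachable leaves. For some fixing of the coins, it must identify at least $\frac23n!$ orders. Hence $q=\Omega(n^2)$. □

## 5 Conclusion

We determined the worst-case covariance query cost of local causal discovery up to logarithmic factors, for faithful, causally sufficient linear Gaussian networks with any fixed blanket bound $b\ge31$. It equals the cost of about $\sqrt N$ Markov blankets, whereas global discovery costs as much as about $N$. The upper bound holds for every fixed $b$.

CGS relies on exact covariances, including very small ones, and we claim no finite-sample guarantee. The hard networks are faithful, but their parameters form a set of measure zero. It remains open whether a nearly linear number of queries suffices for almost all parameters, and whether the upper bound survives latent confounding.
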